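\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\SL}{S_{\lambda_0}}
\newcommand{\SC}{S_{C_0}}

\title{Exact Variable Selection with Misspecified Cox Regression Models under Generic Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under a design condition, the pseudo-true parameter of a misspecified Cox model vanishes on covariates that affect neither failure nor censoring. It can also vanish on covariates that affect failure. We prove that this second event is exceptional, whatever the form of the effect. For bounded covariates with product support, and under mild regularity conditions, almost every cubic exponential tilt of the design gives a nonzero coefficient to every covariate that affects failure but not censoring. This includes crossing hazards and pure interactions. For independent covariates and covariate-independent censoring, the pseudo-true and true active sets therefore coincide. With such censoring they also coincide for almost every Gaussian design, if the hazard is bounded above and below and levels off exponentially fast along each coordinate. For a fixed number of active covariates with finitely many values, we bound the coefficients from below, uniformly over hazards. Under an irrepresentable condition and covariate-independent censoring, it follows that for most designs the ordinary Cox Lasso recovers the true active set when the effects are of comparable size and exceed a multiple of $(\log p/n)^{1/4}$. This order is sharp for the Cox Lasso.

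\medskip\noindent\textbf{Keywords:} Cox regression, crossing hazards, Lasso, misspecification, pseudo-true parameter, variable selection
\end{abstract}

\section{Introduction}

A proportional hazards model \citep{cox} with many covariates is usually fitted to learn which of them affect survival, and usually without much faith in the model itself. If the model is wrong, the partial likelihood estimates a pseudo-true parameter $\beta_0$ \citep{struthers,lin}. \citet{kong} developed high dimensional inference for $\beta_0$ and asked what its sparsity pattern says about the true hazard. They proved one inclusion: under a conditional mean condition on the design, a covariate that affects neither failure nor censoring has a zero coefficient. To read the true active set off a Cox fit one also needs the reverse inclusion, which is false in general. Their Example~1 has a U-shaped effect with $\beta_0=0$. Pure interactions and crossing hazards give further counterexamples, and the latter have prompted many alternatives to the log-rank test; see \citet{gorfine}.

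We show that all these failures are accidents of the covariate distribution. Fix a conditional law of the failure and censoring times, subject only to positivity and continuity conditions. Take a bounded design whose density with respect to the product of its marginals is bounded above and below, and tilt it by a cubic polynomial in each covariate. For almost every tilt, each covariate that affects failure but not censoring has a nonzero pseudo-true coefficient (Theorem~\ref{thm:generic}). If the covariates are independent and censoring does not depend on them, the support of $\beta_0$ is then {\em exactly} the true active set. With such censoring, equality also holds for almost every correlated Gaussian design, under boundedness and tail conditions on the hazard (Theorem~\ref{thm:gauss}).

When $p\gg n$, a nonzero coefficient is useful only if it is not too small. For a fixed number of active covariates with finitely many values, we show that on most designs it is at least a power of the effect size, uniformly over hazards. The power is two when the effects are comparable (Theorem~\ref{thm:size}). Under an irrepresentable condition and covariate-independent censoring, the unmodified Cox Lasso is therefore a nonparametric variable selector. For comparable effects it succeeds down to order $(\log p/n)^{1/4}$ (Theorem~\ref{thm:lasso}). Below that order there are hazards for which its entire path fails (Theorem~\ref{thm:lower}).

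The cause is the unspecified baseline hazard. Changing the design changes the fitted baseline, and hence the residual with which the covariates are correlated. For two groups this has an exact expression: the derivative of the normalized log-rank drift with respect to the group proportion is a squared distance between the survival curves (Lemma~\ref{lem:two}). Hence, with common censoring, the log-rank test is consistent against any given alternative at all proportions but at most one. Classical consistency results concern ordered alternatives \citep{gill}. Most of our work goes into carrying this fact over to a joint fit, in which all other coefficients move as well. We do so by analytic continuation from degenerate designs, at which the information matrix is singular.

Earlier results on exact selection assume a correct Cox model \citep{bradic} or a single index structure, as in \citet{li}, \citet{lu} and \citet{neykov}, where a proportionality constant must be nonzero. For misspecified linear models, \citet{buhlmann15} give an inclusion in the same direction as that of \citet{kong}. Generic faithfulness in graphical and linear models \citep{meek,buhlmann10} discards a null set of true models, whereas we discard a null set of designs. The idea of perturbing the design is due to work in learning theory \citep{mossel,kalai,chandra}. The closest paper is \citet{cornacchia}, who use small-ball estimates for analytic functions to show that a random shift gives a regression function a nonnegligible linear component. Those results concern correlations with a fixed function of the response, and so detect only effects on its conditional mean. To our knowledge, no earlier result shows that a single linear Cox fit detects arbitrary effects on the conditional distribution. Parametric working models do not have this property (Example~\ref{ex:other}).

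\section{Working model and perturbed designs}

Let $X=(X_1,\dots,X_p)^T$ take values in $\cX=\cX_1\times\dots\times\cX_p$. Given $X=x$, the failure time $T$ has hazard $\lambda_0(t|x)$ and is independent of the censoring time $C$. Follow-up ends at $\tau<\infty$, so $C\le\tau$, and all time integrals are over $[0,\tau]$. Put $Y=\min(T,C)$, $\Delta=1(T\le C)$ and
\begin{align*}
R(t|x)&=\PP(T>t\mid X=x), & G(t|x)&=\PP(C\ge t\mid X=x),\\
y(t|x)&=\PP(Y\ge t\mid X=x), & F(t|x)&=\PP(Y\le t,\Delta=1\mid X=x).
\end{align*}
Thus $y=GR$ and $dF=-G\,dR$. Write $\cK_x$ for the law of $(Y,\Delta)$ given $X=x$. The true active set $\SL$ consists of those $j$ for which $R(\cdot|x)\ne R(\cdot|x')$ on $[0,\tau]$ for some $x,x'\in\cX$ that differ only in coordinate $j$. The set $\SC$ is defined in the same way from $G$.

The working hazard is $\lambda(t)\exp(x^T\beta)$. From $n$ independent copies $(Y_i,\Delta_i,X^{(i)})$ we form
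\[
l_n(\beta)=-\frac1n\sum_{i=1}^n\Delta_i\{\beta^TX^{(i)}-\log\widehat\mu(Y_i;\beta)\},\qquad
\widehat\mu(t;\beta)=\frac1n\sum_{i=1}^n1(Y_i\ge t)e^{\beta^TX^{(i)}}.
\]
A Lasso solution is a minimizer of $l_n(\beta)+\lambda_n\|\beta\|_1$. When $X$ has law $Q$, the population version of $l_n$ is
\begin{equation}\label{eq:L}
L_Q(\beta)=-\E_Q\{F(\tau|X)X^T\beta\}+\int\log\mu_Q(t;\beta)\,dF_Q(t),
\end{equation}
where $\mu_Q(t;\beta)=\E_Q\{y(t|X)e^{X^T\beta}\}$ and $F_Q(t)=\E_QF(t|X)$. Its minimizer is the pseudo-true parameter $\beta_0(Q)$, with support $S_0(Q)$. Existence and uniqueness are checked in Lemma~\ref{lem:exist}.

We keep the conditional laws $\cK_x$ fixed and vary the design around a given law $P$. For $h\in\RR^{3p}$, let
\begin{equation}\label{eq:tilt}
P_h(dx)\propto\exp\Big\{\sum_{l=1}^p(h_{l1}x_l+h_{l2}x_l^2+h_{l3}x_l^3)\Big\}P(dx).
\end{equation}
This moves the first three moments of each covariate. If $\cX$ is finite, we also use
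\begin{equation}\label{eq:weight}
P_w(x)\propto P(x)\prod_{l=1}^pw_l(x_l),
\end{equation}
with one positive weight for each value of each covariate. For binary covariates, both families vary the prevalences and keep the conditional odds ratios fixed. Both preserve independence. They describe the population being sampled; the estimator itself involves no reweighting.

\section{Theoretical properties}

\subsection{Support of the Pseudo-true Parameter}

\begin{assumption}\label{a:design}
The $l$-th marginal of $P$ has compact support $\cX_l$ with at least two points. The density of $P$ with respect to the product of its marginals exists and is bounded away from zero and infinity.
\end{assumption}

\begin{assumption}\label{a:pos}
For some $\xi>0$, we have $y(\tau|x)\ge\xi$ and $F(\tau|x)\ge\xi$ for all $x\in\cX$.
\end{assumption}

\begin{assumption}\label{a:cont}
The map $x\mapsto\cK_x$ is continuous in total variation.
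\end{assumption}

On a finite $\cX$, Assumption~\ref{a:design} says that all cells have positive probability, and Assumption~\ref{a:cont} is automatic. Assumption~\ref{a:pos} gives each subject a chance of completing follow-up and a chance of an observed failure. The hazard need not be proportional, additive or monotone.

We first record when the fit has no false positives. Part (i) below is Theorem~1 of \citet{kong}, with an affine conditional mean in place of a zero one. Part (ii) shows that this condition cannot be weakened.

\begin{proposition}\label{prop:incl}
Let $P$ satisfy Assumption~\ref{a:design} and let $S\subseteq\{1,\dots,p\}$.
\begin{enumerate}
\item[(i)] If $\E(X_{S^c}|X_S)$ is affine, Assumption~\ref{a:pos} holds and $\SL\cup\SC\subseteq S$, then $S_0(P)\subseteq S$. This is also true for nondegenerate Gaussian $P$.
\item[(ii)] If $\E(X_{S^c}|X_S)$ is not affine, there is a model satisfying Assumptions~\ref{a:pos} and \ref{a:cont}, with $C\equiv\tau$ and $\SL\subseteq S$, for which $S_0(P)\not\subseteq S$.
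\end{enumerate}
\end{proposition}

The reverse inclusion starts from a single binary covariate.

\begin{lemma}\label{lem:two}
Let $X$ be Bernoulli$(\pi)$, $0<\pi<1$. Let the two groups have survival functions $R_0,R_1$ and a common censoring function $G$, and let Assumption~\ref{a:pos} hold. Put $R_\pi=(1-\pi)R_0+\pi R_1$. The population score at zero is $-L'(0)=\pi(1-\pi)U(\pi)$, where
\begin{equation}\label{eq:U}
U(\pi)=\int G\,\frac{R_1\,dR_0-R_0\,dR_1}{R_\pi},\qquad
U'(\pi)=\frac12\,\E_\pi\bigg[\Big\{\frac{R_1(Y)-R_0(Y)}{R_\pi(Y)}\Big\}^2\bigg].
\end{equation}
If $R_0\neq R_1$ on $[0,\tau]$, the pseudo-true coefficient $\theta(\pi)$ vanishes for at most one $\pi$, and
\[
\max\{|\theta(1/4)|,|\theta(3/4)|\}\ge\tfrac1{22}\,\E_{1/2}\big[\{R_1(Y)-R_0(Y)\}^2\big]>0 .
\]
\end{lemma}

\begin{theorem}\label{thm:generic}
Under Assumptions~\ref{a:design}--\ref{a:cont}, for all $h$ outside a closed set of Lebesgue measure zero,
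\[
\SL\setminus\SC\subseteq S_0(P_h).
\]
If in addition the covariates are independent and $C$ is independent of $X$, then $S_0(P_h)=\SL$ for these $h$.
\end{theorem}

The first assertion needs neither sparsity nor a conditional mean condition. It implies that an arbitrarily small change of the design reveals all the effects in $\SL\setminus\SC$ that were hidden.

Gaussian designs satisfy the condition of Proposition~\ref{prop:incl}(i) whatever their correlation. They cannot approximate a law with two atoms, so Lemma~\ref{lem:two} is not available for them. The next theorem uses the heat equation in its place.

\begin{theorem}\label{thm:gauss}
Let $\cX=\RR^p$, let $C$ be independent of $X$, and let Assumptions~\ref{a:pos} and \ref{a:cont} hold. Suppose that $\lambda_0$ is bounded away from zero and infinity. Suppose also that, for each $j$ and each fixed $x_{-j}$, $\lambda_0(t|x)$ converges exponentially fast and uniformly in $t$, either as $x_j\to\infty$ or as $x_j\to-\infty$. Then $S_0\{\mathcal N(a,V)\}=\SL$ for Lebesgue almost every mean $a$ and positive definite covariance $V$.
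\end{theorem}

The tail condition holds, for example, if the hazard stops changing once a covariate passes some finite level.

We next bound the coefficients from below when $\cX$ is finite. We measure the effect of covariate $j$ by the Cram\'er--von Mises distance $d_j$, and the overall effect by $D$:
\[
d_j^2=\max_{x,x':\,x_{-j}=x'_{-j}}\E\big[\{R(Y|x)-R(Y|x')\}^2\big],\qquad D=\max_{x,x'}\|\cK_x-\cK_{x'}\|.
\]
Here $Y$ is drawn from $(\cK_x+\cK_{x'})/2$, and $\|\cdot\|$ is the total variation norm. For $j\in\SL\setminus\SC$ we have $0<d_j\le D/\xi$, by Lemma~\ref{lem:two} and because $R=y/G$ with $G\ge\xi$.

\begin{theorem}\label{thm:size}
Let $\cX$ be finite and let $P$ satisfy Assumption~\ref{a:design}. Let the weights in \eqref{eq:weight} be independent and uniform on $[1-\sigma,1+\sigma]$, where $0<\sigma\le1/2$. For each $\delta\in(0,1)$ there are $c,\gamma>0$, depending only on $(P,\xi,\sigma,\delta)$, with the following property. For every model satisfying Assumption~\ref{a:pos}, with probability at least $1-\delta$ over $w$,
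\[
|\beta_{0j}(P_w)|\ge c\,d_j^2\,(d_j/D)^\gamma\qquad\text{for all }j\in\SL\setminus\SC .
\]
\end{theorem}

Since $D\le2$, the bound is always at least a constant times $d_j^{2+\gamma}$. We call the effects {\em comparable} if the ratios $D/d_j$, $j\in\SL$, stay bounded. The bound is then of order $d_j^2$.

\subsection{Support Recovery in High Dimensions}

We now let $p$ grow, while $S=\SL$ has a fixed number $k\ge1$ of elements. In this subsection $P$, $P_h$ and $P_w$ denote laws of $X_S$ alone.

\begin{assumption}\label{a:hd}
The censoring time is independent of $X$, and $\|X\|_\infty\le K$. For $l\notin S$, we have $\E(X_l|X_S)=\alpha_l+\Gamma_l^TX_S$ with $\|\Gamma_l\|_1\le\varrho<1$.
\end{assumption}

The bound on $\Gamma_l$ is a uniform version of the irrepresentable condition of \citet{zhao}. The design condition of \citet{kong} corresponds to $\Gamma_l=0$. For independent covariates it continues to hold when all $p$ marginals are perturbed, so the perturbation need not refer to $S$.

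\begin{lemma}\label{lem:lasso}
Let Assumptions~\ref{a:pos} and \ref{a:hd} hold, and suppose that $\Cov(X_S)\succeq\kappa I$ with $\kappa>0$. Let the pseudo-true parameter $\beta^*$ of the fit on $X_S$ satisfy $\|\beta^*\|_\infty\le B$. There are $c,M>0$, depending only on $(k,K,\xi,\varrho,\kappa,B)$, such that the following holds whenever $M\sqrt{\log p/n}\le\lambda_n\le c$. With probability at least $1-M/p$, a Lasso solution exists, and every solution satisfies $\widehat\beta_{S^c}=0$ and $\|\widehat\beta_S-\beta^*\|_2\le M\lambda_n$.
\end{lemma}

\begin{theorem}\label{thm:lasso}
Let Assumptions~\ref{a:design}--\ref{a:hd} hold, the first for the law $P$ on $\RR^k$.
\begin{enumerate}
\item[(i)] Fix the law of $(T,C)$ given $X_S$, and let $X_S\sim P_h$. For almost every $h\in\RR^{3k}$ there is $M$ with the following property. If $p\to\infty$ and $M\sqrt{\log p/n}\le\lambda_n\to0$, then with probability tending to one every Lasso solution has support $\SL$.
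\item[(ii)] Let $X_S\sim P_w$ take finitely many values, with $w$ as in Theorem~\ref{thm:size}, and put $d=\min_{j\in S}d_j$. For $\delta\in(0,1)$ there are $c,\gamma,M>0$, depending only on $(P,\xi,\sigma,\delta,K,\varrho)$, such that for every hazard the following holds on a set of weights of probability at least $1-\delta$. If
\[
M\sqrt{\log p/n}\le\lambda_n\le c\,d^2(d/D)^\gamma,
\]
then with probability at least $1-M/p$ every Lasso solution has support $\SL$.
\end{enumerate}
\end{theorem}

For comparable effects, the range in (ii) is nonempty once $d$ exceeds a multiple of $(\log p/n)^{1/4}$. To see that this order is sharp, take $C\equiv\tau=1$ and, for $x_1\in\{0,1\}$ and $0<\epsilon\le1/2$,
\begin{equation}\label{eq:hard}
R(t|x)=e^{-t}\{1+\epsilon x_1\psi(t)\},\qquad\psi(t)=e^t(3-2t)-3 .
\end{equation}
The two hazards cross at $t=1/2$. Here $\SL=\{1\}$, and both $d$ and $D$ are of order $\epsilon$.

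\begin{theorem}\label{thm:lower}
Let the covariates be independent Bernoulli variables with arbitrary means in $[1/4,3/4]$, and let \eqref{eq:hard} hold. There is an absolute constant $c_0>0$ with the following property. If $p\to\infty$, $\log p=o(n)$ and $\epsilon\le c_0(\log p/n)^{1/4}$, then with probability tending to one there is no $\lambda_n>0$ for which a Lasso solution has support $\SL$.
\end{theorem}

In model \eqref{eq:hard}, comparing the proportions that survive past $t=1/2$ would find the active covariate when $\epsilon$ is a large multiple of $(\log p/n)^{1/2}$. The fourth root is thus the price of the Cox Lasso, and not a limit for all methods. We do not track how the constants depend on $k$. We also do not know whether the factor $(d_j/D)^\gamma$ in Theorem~\ref{thm:size}, or the tail condition in Theorem~\ref{thm:gauss}, can be removed.

\section{Examples}

The following exact calculations show the role of the design, the censoring and the working model in Theorem~\ref{thm:generic}.

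\begin{example}[Exceptional designs]
Let $\tau=1$ and $C\equiv1$, and let the covariates be independent and uniform on $[-1,1]$. For the hazards $\exp(x_1^2)$ and $\exp\{x_1x_2(1-2t)\}$, symmetry gives $\beta_0=0$. After almost every tilt, the supports are $\{1\}$ and $\{1,2\}$. The exceptional set must be allowed to depend on the hazard. Indeed, for any $P$ as in Assumption~\ref{a:design}, replace $x_1$ by $x_1-\E_PX_1$ in \eqref{eq:hard} and take $\epsilon$ small. Since $\int_0^1e^{-t}\psi'(t)\,dt=0$, formula \eqref{eq:mex} below gives $\beta_0(P)=0$.
\end{example}

\begin{example}[Covariate-dependent censoring]
Let $X_1$ be binary. Choose a nonzero continuous $\chi$ with $|\chi|\le1/2$ and $\int e^{-2t}\chi(t)\,dt=0$. Before $\tau$, let the failure hazard be $1+x_1\chi(t)$ and the censoring hazard $1-x_1\chi(t)$. Then neither $y(t|x)=e^{-2t}$ nor $F(\tau|x)$ depends on $x$, so $\beta_0=0$ for every design. Hence $\SC$ cannot be dropped from Theorem~\ref{thm:generic}.
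\end{example}

\begin{example}[Other working models]\label{ex:other}
Consider a regular parametric working model, such as Weibull regression, with log likelihood $\ell(Y,\Delta;\alpha_1+X^T\beta,\alpha_2,\dots,\alpha_q)$. Let $C\equiv\tau$, and let the group $X_1=0$ follow this model with parameters $\alpha$ and $\beta=0$. In the group $X_1=1$, multiply the density of $T$ on $[0,\tau]$ by $1+\chi$. Choose $\chi$ small, nonzero and orthogonal under that density to the constants and the $q$ score functions. The scores then have mean zero in both groups, so $(\alpha,0)$ solves the population likelihood equations under every design.

Being based on ranks is not enough either. The Peto--Prentice statistic, which is the score for proportional odds, inserts the weight $R_\pi$ in the first integral of \eqref{eq:U}. The result, $\int G(R_1\,dR_0-R_0\,dR_1)$, is free of $\pi$. If it vanishes at one prevalence, it vanishes at all of them.
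\end{example}

\appendix
\section{Appendix}

\subsection{Notations}

The letters $c$ and $M$ denote positive constants that may change from line to line. We extend \eqref{eq:L} to a general predictor $\eta(x)$ in place of $x^T\beta$, and define
\[
\Lambda_Q(dt;\eta)=\frac{dF_Q(t)}{\mu_Q(t;\eta)},\qquad
m_Q(x;\eta)=F(\tau|x)-e^{\eta(x)}\int y(t|x)\,\Lambda_Q(dt;\eta).
\]
Thus $m_Q$ is the conditional mean of the martingale residual. Both quantities are unchanged if $Q$ is multiplied by a constant. Let $Q_t$ be the probability measure proportional to $y(t|x)e^{\eta(x)}Q(dx)$. Fubini's theorem gives
\begin{equation}\label{eq:basic}
\E_Qm_Q(X;\eta)=0,\qquad\dot L_Q(\beta)=-\E_Q\{Xm_Q(X;\beta)\},\qquad\ddot L_Q(\beta)=\int\Cov_{Q_t}(X)\,dF_Q(t).
\end{equation}
These definitions, and Lemmas~\ref{lem:exist} and \ref{lem:bound}, apply to any family of laws $\cK_x$ on $[0,\tau]\times\{0,1\}$ that satisfies Assumption~\ref{a:pos}.

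\subsection{Technical Lemmas}

\begin{lemma}\label{lem:exist}
Let Assumption~\ref{a:pos} hold, and let $Q$ be compactly supported or Gaussian, with nonsingular covariance. Then $L_Q$ is strictly convex and has a unique minimizer. The maps $h\mapsto\beta_0(P_h)$, under Assumption~\ref{a:design}, and $(a,V)\mapsto\beta_0\{\mathcal N(a,V)\}$ are real analytic.
\end{lemma}

\begin{proof}
Each $Q_t$ is equivalent to $Q$, so the Hessian in \eqref{eq:basic} is positive definite. With $\bar x=\E(X|\Delta=1)$,
\[
L_Q(\beta)\ge F_Q(\tau)\big[\log\xi+\log\E_Q\exp\{\beta^T(X-\bar x)\}\big].
\]
The law of $X$ given $\Delta=1$ is equivalent to $Q$, so $Q\{u^T(X-\bar x)>0\}>0$ for all $u\ne0$. Hence the convex function $L_Q$ tends to infinity along every ray and attains its minimum. Both families of designs are exponential families. In a small complex neighborhood of any real value of their parameters and of $\beta$, $\mu_Q(t;\beta)$ is holomorphic and bounded away from zero, uniformly in $t$. So $\dot L_Q(\beta)$ is holomorphic there, and the analytic implicit function theorem applies.
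\end{proof}

\begin{lemma}\label{lem:mgf}
If $Z$ is bounded and $\E Z=0$, then $\log\E e^Z\ge s\E|Z|-s^2$ for $0<s\le1/2$.
\end{lemma}

\begin{proof}
The variable $W=1+s(\operatorname{sign}Z-\E\operatorname{sign}Z)$ is nonnegative with mean one. By Jensen's inequality, $\log\E e^Z\ge\E(WZ)-\E(W\log W)$. Here $\E(WZ)=s\E|Z|$, and $\E(W\log W)\le\E\{W(W-1)\}\le s^2$.
\end{proof}

The next lemma is a form of the classical two-constants theorem. Let $\Omega_\rho$ be the set of complex numbers at distance less than $\rho$ from $[0,1]$.

\begin{lemma}\label{lem:small}
For $\rho,\delta>0$ there is $\vartheta\in(0,1)$ with the following property. Let $f$ be holomorphic with $|f|\le\bar f$ on $\Omega_\rho$. Suppose that $|f|\le\epsilon$ on a compact set $I\subseteq[0,1]$ of measure at least $\delta$, where $\epsilon>0$. Then $\max_{[0,1]}|f|\le\bar f^{\,1-\vartheta}\epsilon^\vartheta$.
\end{lemma}

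\begin{proof}
We may assume $\epsilon\le\bar f$. Let $g$ be the Green function of $\Omega_\rho$, and put $u(z)=\int_Ig(z,t)\,dt$. This function is continuous, harmonic off $I$ and zero on $\partial\Omega_\rho$. It satisfies $u\le M_\rho$ everywhere and $u\ge c_\rho\delta$ on $[0,1]$. The function $\log(|f|/\bar f)-(u/M_\rho)\log(\epsilon/\bar f)$ is subharmonic on $\Omega_\rho\setminus I$, is nonpositive on $I$, and has nonpositive upper limits on $\partial\Omega_\rho$. By the maximum principle it is nonpositive throughout. Take $\vartheta=\min(c_\rho\delta/M_\rho,1/2)$.
\end{proof}

\begin{lemma}\label{lem:bound}
Let $\cX$ be finite. Under Assumptions~\ref{a:design} and \ref{a:pos}, $\|\beta_0(P_w)\|_\infty\le B$ for all positive weights $w$, where $B$ depends only on $P$ and $\xi$.
\end{lemma}

\begin{proof}
Put $\beta=\beta_0(P_w)$ and $\Lambda=\Lambda_{P_w}(\cdot;\beta)$. By \eqref{eq:basic}, the measures
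\[
P_w(x)F(\tau|x)\qquad\text{and}\qquad P_w(x)e^{x^T\beta}\int y(t|x)\,\Lambda(dt)
\]
have the same mass and the same mean. Let $\zeta=\xi\min_xP(x)$. Up to normalization and factors in $[\zeta,1]$, they equal the products $\prod_lw_l(x_l)$ and $\prod_lw_l(x_l)e^{\beta_lx_l}$. The ratio of their $l$-th marginals at $v\in\cX_l$ is therefore a constant times $e^{\beta_lv}$ times a factor in $[\zeta,1/\zeta]$. If $|\beta_l|$ times the smallest gap in $\cX_l$ exceeded $2\log(1/\zeta)$, this ratio would be strictly monotone in $v$, and the means would differ.
\end{proof}

\subsection{Proof of Proposition \ref{prop:incl}}

\begin{proof}
(i) Let $\beta^*$ minimize $L_P$ among vectors supported in $S$. Then $m_P(X;\beta^*)$ is a function of $X_S$, orthogonal to $1$ and to $X_S$. It is therefore orthogonal to $\E(X_{S^c}|X_S)$, and hence to $X_{S^c}$. So $\dot L_P(\beta^*)=0$.

(ii) Continuous functions are dense in $L^2$, and subtracting an affine projection preserves continuity. So there are $l\notin S$ and a continuous $\phi(x_S)$, orthogonal to $1$ and $X_S$, with $\E(X_l\phi)\ne0$. Let $R(t|x)=e^{-t}\{1+\epsilon\phi(x_S)\psi(t)\}$, where $\psi$ is smooth, $\psi(0)=0$ and $\epsilon$ is small. Since $\E\phi=0$, we have $\Lambda_P(dt;0)=dt$. Integration by parts gives
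\begin{equation}\label{eq:mex}
m_P(x;0)=1-R(\tau|x)-\int R(t|x)\,dt=-\epsilon\phi(x_S)\int e^{-t}\psi'(t)\,dt .
\end{equation}
Take $\psi(t)=t$. Then $\dot L_P(0)$ vanishes on $S$ but not in coordinate $l$. So zero is the minimizer among vectors supported in $S$, but is not the global minimizer.
\end{proof}

\subsection{Proof of Lemma \ref{lem:two}}

\begin{proof}
Use the subscripts $0,1,\pi$ for $y$ and $F$ as for $R$. Then
\[
-L'(0)=\int\Big(\pi\,dF_1-\frac{\pi y_1}{y_\pi}\,dF_\pi\Big)=\pi(1-\pi)\int\frac{y_0\,dF_1-y_1\,dF_0}{y_\pi}=\pi(1-\pi)U(\pi).
\]
Put $g=(R_1-R_0)/R_\pi$. Then $g(0)=0$ and $dg=(R_0\,dR_1-R_1\,dR_0)/R_\pi^2$. In the integral defining $U$, only the denominator depends on $\pi$. Hence
\[
U'(\pi)=\int G\,(R_1-R_0)\,dg=\int GR_\pi\,g\,dg=\frac12\int\PP_\pi(Y\ge t)\,d\{g(t)^2\}=\frac12\E_\pi g(Y)^2 .
\]
If this is zero, then $R_1=R_0$ almost everywhere with respect to both $dR_0$ and $dR_1$, because $G\ge\xi$. In that case $d\{(R_1-R_0)^2\}=0$, so $R_1\equiv R_0$. Otherwise $U$ is strictly increasing, and $\theta(\pi)$ has the sign of $U(\pi)$ by strict convexity.

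Let $d^2=\E_{1/2}[\{R_1(Y)-R_0(Y)\}^2]$. For $\pi\in[1/4,3/4]$ we have $\PP_\pi\ge\PP_{1/2}/2$, so $U'(\pi)\ge d^2/4$. Thus $|U|\ge d^2/16$ at one of the two endpoints. Since $L''\le1/4$, at that endpoint $|\theta|\ge4\cdot(3/16)\cdot d^2/16\ge d^2/22$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:generic}}

\begin{proof}
The second assertion follows from the first and Proposition~\ref{prop:incl}(i). Fix $j\in\SL\setminus\SC$. A nonzero real analytic function has a closed null zero set. By Lemma~\ref{lem:exist}, it therefore suffices to find one $h$ with $\beta_{0j}(P_h)\ne0$.

Let $b=\max\cX_j$. Since $R$ is nonconstant along some line in direction $j$, there are $x^0,x^1\in\cX$ with $x^0_{-j}=x^1_{-j}$, $x^0_j=a<b=x^1_j$ and $R(\cdot|x^0)\ne R(\cdot|x^1)$. The censoring laws at these points agree. By Lemma~\ref{lem:two}, choose $\pi$ for which their two-group coefficient $\theta$ is nonzero. Put
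\[
P^\infty=(1-\pi)\delta_{x^0}+\pi\delta_{x^1},\qquad\ell(x)=\theta(x_j-a)/(b-a).
\]

\emph{Step 1: tilts that converge to $P^\infty$.} The function $V(x)=(x_j-a)^2(b-x_j)+\sum_{l\ne j}(x_l-x_l^0)^2$ is nonnegative on $\cX$ and vanishes only at $x^0$ and $x^1$. Let $P^N\propto\exp(-NV+u_Nx_j)P$, with $u_N$ chosen so that $X_j$ has mean $a+\pi(b-a)$. This choice is possible by the intermediate value theorem, and $P^N$ has the form \eqref{eq:tilt}.

Among laws $Q$ with this mean, $P^N$ minimizes $N\E_QV+\mathrm{KL}(Q\|P)$, since this differs from $\mathrm{KL}(Q\|P^N)$ by a constant. For any $\epsilon>0$, a suitable mixture of $P$ conditioned on small neighborhoods of $x^0$ and $x^1$ has this mean, finite divergence from $P$, and $\E V\le\epsilon$. Hence $\E_{P^N}V\to0$, and $P^N\to P^\infty$ weakly. We abbreviate the subscripts $P^N$ and $P^\infty$ to $N$ and $\infty$.

\emph{Step 2: a nearly optimal nonlinear predictor.} The coefficients $\beta_0(P^N)$ need not stay bounded, so we study the fitted predictor. Define the continuous function
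\[
\eta^\circ(x)=\log F(\tau|x)-\log\int y(t|x)\,\Lambda_\infty(dt;\ell).
\]
The two-group score equation and \eqref{eq:basic} give $m_\infty(x^i;\ell)=0$ for $i=0,1$. So $\eta^\circ=\ell$ at both points, and $\Lambda_\infty(\cdot;\eta^\circ)=\Lambda_\infty(\cdot;\ell)$. It follows that $m_\infty(x;\eta^\circ)=0$ for {\em every} $x\in\cX$.

By Assumption~\ref{a:cont}, $F_N\to F_\infty$ in total variation. Also $\mu_N(t;\eta)\to\mu_\infty(t;\eta)$ uniformly in $t$, for $\eta=\eta^\circ$ and $\eta=\ell$, and the limits are bounded away from zero. Therefore
\[
\epsilon_N:=\sup_x|m_N(x;\eta^\circ)|\to0,\qquad L_N(\ell)-L_N(\eta^\circ)\to0 .
\]

\emph{Step 3: the linear fit approaches $\eta^\circ$.} Put $g(x)=x^T\beta_0(P^N)-\eta^\circ(x)$ and $A_N=\inf_{v\in\RR}\E_N|g-v|$. Let $Q_t\propto y(t|x)e^{\eta^\circ}P^N$. Then $Q_t\ge cP^N$, with $c$ free of $N$ and $t$. A direct calculation gives
\[
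L_N(\eta^\circ+g)-L_N(\eta^\circ)=-\E_N\{g\,m_N(X;\eta^\circ)\}+\int\log\E_{Q_t}\exp(g-\E_{Q_t}g)\,dF_N(t).
\]
The left side is at most $L_N(\ell)-L_N(\eta^\circ)=o(1)$, because $\ell$ is affine and $L_N$ ignores additive constants. Since $m_N$ has mean zero, the first term on the right is at least $-\epsilon_NA_N$. By Lemma~\ref{lem:mgf}, the second is at least $\xi csA_N-s^2$. Hence $\limsup A_N\le s/(\xi c)$ for every $s\in(0,1/2]$, and $A_N\to0$.

\emph{Step 4: the fit must use $x_j$.} Let $\nu_N$ be the product of the marginals of $P$, tilted in the same way as $P^N$. It is a product measure, and Assumption~\ref{a:design} gives $c\nu_N\le P^N\le\nu_N/c$ with $c$ free of $N$. Draw $X\sim\nu_N$, and form $X'$ by resampling its $j$-th coordinate. If $\beta_{0j}(P^N)=0$ for all $N$, then
\[
\E|\eta^\circ(X)-\eta^\circ(X')|=\E|g(X)-g(X')|\le2A_N/c\to0 .
\]
However, $X$ and $X'$ lie in any prescribed neighborhoods of $x^0$ and $x^1$ with probability at least $c^2\pi(1-\pi)-o(1)$. For small neighborhoods this event implies $|\eta^\circ(X)-\eta^\circ(X')|\ge|\theta|/2$, a contradiction.
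\end{proof}

\subsection{Proof of Theorem \ref{thm:gauss}}

\begin{proof}
Proposition~\ref{prop:incl}(i) gives $S_0\subseteq\SL$. Fix $j\in\SL$. By Lemma~\ref{lem:exist}, it suffices to show that $\beta_{0j}$ does not vanish for all Gaussian designs. Suppose that it does.

\emph{Step 1: reduction to one covariate.} Choose $x^0_{-j}$ for which $R(\cdot|x_j,x^0_{-j})$ is not constant in $x_j$. Let $X_j\sim\mathcal N(a,v)$ and $X_{-j}=x^0_{-j}+\epsilon Z$, with $Z$ standard normal and independent of $X_j$. Using $(X_j,Z)$ as covariates leaves the coefficient of $X_j$ unchanged. As $\epsilon\to0$, the loss \eqref{eq:L} in these coordinates converges pointwise to the loss for $\epsilon=0$, by Assumption~\ref{a:cont} and dominated convergence. These losses are convex and the limit has a unique minimizer, so the minimizers converge. In the limit $Z$ has coefficient zero, by Proposition~\ref{prop:incl}(i). Hence the one-covariate model $R(t|x):=R(t|x,x^0_{-j})$ has zero score at $\beta=0$ under every $\mathcal N(a,v)$.

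\emph{Step 2: a quadratic identity.} Put $u(t;a,v)=\E R(t|X)$ and $H=-\log u$. Here subscripts denote derivatives in $a$, and a dot denotes the derivative in $t$. At $\beta=0$ we have $\Lambda(dt)=\dot H\,dt$. Since $\E\{(X-a)R(t|X)\}=vu_a$, the score is $v\int G(-\dot u_a-u_a\dot H)\,dt$. Using $-\dot u=u\dot H$, we obtain
\[
\int Gu\dot H_a\,dt=0\qquad\text{for all }a\in\RR,\ v>0.
\]
Let $\mathcal H=\partial_v-\frac12\partial_a^2$. Then $\mathcal Hu=0$ and $\mathcal HH=-H_a^2/2$, so $\mathcal H\dot H_a=-\dot H_aH_{aa}-H_a\dot H_{aa}$. As $u_a=-uH_a$,
\[
\mathcal H(u\dot H_a)=u\,\mathcal H\dot H_a-u_a\dot H_{aa}=-uH_{aa}\dot H_a .
\]
The hazard is bounded, so we may differentiate under the integral to get
\begin{equation}\label{eq:heat}
\int GuH_{aa}\dot H_a\,dt=0\qquad\text{for all }a\in\RR,\ v>0 .
\end{equation}

\emph{Step 3: moving the design into the tail.} After a reflection if necessary, the hazard converges as $x\to\infty$. Let $R_\infty$ be the limiting survival function, and write $R(t|x)=R_\infty(t)\{1+g(t,x)\}$. Then $|g|+|\dot g|\le M\min(1,e^{-cx})$. For $0<s<c$, put $\tilde g(t)=\int_\RR g(t,x)e^{sx}\,dx$.

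Take $a=sv$ and let $v\to\infty$. The normal density equals $\epsilon_v\exp\{sx-x^2/(2v)\}$, where $\epsilon_v=(2\pi v)^{-1/2}e^{-s^2v/2}\to0$. Its first two derivatives in $a$ multiply it by $x/v-s$ and $(x/v-s)^2-1/v$. Since $H=-\log R_\infty-\log\{1+\E g(t,X)\}$, dominated convergence gives, uniformly in $t$,
\[
u\to R_\infty,\qquad H_{aa}/\epsilon_v\to-s^2\tilde g,\qquad\dot H_a/\epsilon_v\to s\,d\tilde g/dt .
\]
So \eqref{eq:heat} yields $0=\int GR_\infty\tilde g\,d\tilde g=\frac12\E\tilde g(Y_\infty)^2$, where $\PP(Y_\infty\ge t)=G(t)R_\infty(t)$. The limiting hazard is bounded below, so $Y_\infty$ has support $[0,\tau]$. Hence $\tilde g\equiv0$ for every $s\in(0,c)$. Uniqueness of the two-sided Laplace transform and continuity in $x$ give $g\equiv0$. This contradicts the choice of $x^0_{-j}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:size}}

\begin{proof}
Constants depend only on $(P,\xi,\sigma,\delta)$. Fix $j\in\SL\setminus\SC$, and let $x^0,x^1$ attain the maximum defining $d_j$. By Lemma~\ref{lem:two}, choose $\pi\in\{1/4,3/4\}$ for which their two-group coefficient satisfies $|\theta|\ge d_j^2/22$.

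Define degenerate weights $w^0$ as follows. For $l\ne j$, let $w^0_l$ be the indicator of $x^0_l$. Let $w^0_j(x^0_j)=(1-\pi)/P(x^0)$ and $w^0_j(x^1_j)=\pi/P(x^1)$, with $w_j^0=0$ elsewhere. Let $W$ be the cube from which $w$ is drawn. For $w^1\in W$, put
\[
w^r=(1-r)w^0+rw^1,\qquad q_r(x)=P(x)\prod_lw^r_l(x_l),\qquad f(r)=\beta_{0j}(P_{w^r})\quad(0<r\le1).
\]
Then $q_0=(1-\pi)\delta_{x^0}+\pi\delta_{x^1}$, and the total mass $|q_r|$ lies in $[c,M]$ for $r\in[0,1]$. In Steps 1--3 we show that $f$ extends holomorphically to a fixed $\Omega_\rho$, with
\begin{equation}\label{eq:claim}
|f(0)|\ge cd_j^2,\qquad\sup_{\Omega_\rho}|f|\le M\Big(\max_{[0,1]}|f|+D^2\Big).
\end{equation}

\emph{Step 1: removing the singularity at $r=0$.} For $z\in[0,D]$, define
\[
\cK^z_x=\cK_{x^0}+(z/D)(\cK_x-\cK_{x^0}).
\]
These laws satisfy Assumption~\ref{a:pos}, and $z=D$ gives the true model. Let $m(x;r,z,\beta)$ be the corresponding residual mean under $q_r$. For $r\in(0,1]$, let $L$ be the corresponding loss and $\beta(r,z)$ its minimizer. Lemma~\ref{lem:bound} gives $\|\beta(r,z)\|_\infty\le B$.

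Let $N_r$ be the diagonal matrix with $j$-th entry $1$ and all other diagonal entries $r$. Put
\[
\Psi(r,z,\beta)=N_r^{-1}\sum_xq_r(x)\,(x-x^0)\,m(x;r,z,\beta)=-|q_r|N_r^{-1}\dot L(\beta).
\]
If $l\ne j$ and $x_l\ne x^0_l$, the polynomial $q_r(x)$ is divisible by $r$. So $N_r^{-1}q_r(x)(x-x^0)$ is a polynomial in $r$ with bounded coefficients. The only denominator in $m$ is $\sum_xq_r(x)e^{x^T\beta}y^z(t|x)$. It is at least $c$ on $[0,1]\times[0,D]\times[-B,B]^p$. Since $\|\partial_z\cK_x^z\|\le1$, its derivatives in $(r,z,\beta)$ are bounded near this set, uniformly in $t$. Hence $\Psi$ is holomorphic and bounded by $M$ on a complex neighborhood of this set of fixed width.

For real arguments in this set with $r>0$, each $Q_t$ gives mass at least $c$ to $x^0$ and to $x^1$. It gives mass at least $cr$ to each point that differs from $x^0$ in a single coordinate $l\ne j$. From
\[
\Cov_{Q_t}(X)=\frac12\sum_{x,x'}Q_t(x)Q_t(x')(x-x')(x-x')^T
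\]
we get $\ddot L\succeq cN_r$. Thus $|\det\partial_\beta\Psi|=|q_r|^p\det\ddot L/\det N_r\ge c$. The entries of $\partial_\beta\Psi$ are bounded by Cauchy's estimate. By Cramer's rule its inverse is bounded as well, uniformly in $r\in(0,1]$.

\emph{Step 2: uniform continuation.} Apply the holomorphic implicit function theorem at $(r,z,\beta(r,z))$, for each $(r,z)\in(0,1]\times[0,D]$. By the bounds of Step 1, it gives a bounded holomorphic solution of $\Psi=0$ on a polydisc of a fixed radius $2\rho$ about $(r,z)$. This solution is real for real arguments, by local uniqueness and complex conjugation. By strict convexity it therefore equals $\beta(\cdot,\cdot)$ on the part of $(0,1]\times[0,D]$ inside the polydisc.

Two such polydiscs that meet have a convex intersection, which contains an open subset of this real rectangle. So the local solutions agree, and $\beta(r,z)$ extends to a holomorphic function bounded by $M$ on $\Omega_{2\rho}\times\{z:\operatorname{dist}(z,[0,D])<2\rho\}$. At $(r,z)=(0,D)$, the equation $\Psi_j=0$ is the two-group score equation. Hence $f(0)=\theta/(x^1_j-x^0_j)$, which proves the first part of \eqref{eq:claim}.

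\emph{Step 3: the first order term is rational.} At $z=0$ the covariates have no effect, so $\beta(r,0)=0$. Put $f_1(r)=\partial_z\beta_j(r,0)$. Taylor's formula and Cauchy's estimate give
\begin{equation}\label{eq:taylor}
|f(r)-Df_1(r)|\le MD^2\qquad(r\in\Omega_{2\rho}).
\end{equation}
Let $\E_r$ denote expectation under $P_{w^r}$. At $z=0$ and $\beta=0$, direct differentiation gives $\partial_\beta m=-F(\tau|x^0)(x-\E_rX)$ and $\partial_zm=\phi(x)-\E_r\phi$, where
\[
\phi(x)=\partial_zF^z(\tau|x)-\int\partial_zy^z(t|x)\,\frac{dF(t|x^0)}{y(t|x^0)}
\]
does not depend on $r$. So $f_1(r)$ is the coefficient of $x_j$ in the least squares fit of $\phi/F(\tau|x^0)$ on $(1,x)$ with weights $q_r$. By Cramer's rule it is a ratio of polynomials in $r$ of degree at most $p(p+1)$.

In lowest terms, the denominator has no zero in $\Omega_{2\rho}$, so its modulus varies by at most a constant factor on $\Omega_\rho$. All norms on polynomials of bounded degree are equivalent. Therefore $\sup_{\Omega_\rho}|f_1|\le M\max_{[0,1]}|f_1|$. With \eqref{eq:taylor}, this proves the second part of \eqref{eq:claim}.

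\emph{Step 4: from segments to the cube.} We use the reduction to rays of \citet{brudnyi}. Suppose that, for some $\epsilon>0$, the compact set $E=\{w\in W:|\beta_{0j}(P_w)|\le\epsilon\}$ has probability at least $\delta/p$. All of $W$ lies within distance $M$ of $w^0$. Integration in polar coordinates about $w^0$ shows that some ray meets $E$ in a set of length at least $c$. Let $w^1$ be the last point of $W$ on this ray. Then $I=\{r\in[0,1]:w^r\in E\}$ is compact, has measure at least $c$, and $|f|\le\epsilon$ on $I$.

Put $s=\max_{[0,1]}|f|$ and $\bar f=\sup_{\Omega_\rho}|f|$. By \eqref{eq:claim} and $d_j\le D/\xi$, we have $s\ge cd_j^2$ and $s/\bar f\ge c(d_j/D)^2$. Lemma~\ref{lem:small} now gives
\[
\epsilon\ge s\,(s/\bar f)^{1/\vartheta-1}\ge c\,d_j^2(d_j/D)^{\gamma},\qquad\gamma=2/\vartheta-2 .
\]
For every smaller $\epsilon$, the set $E$ thus has probability below $\delta/p$. A union bound over $j$ completes the proof.
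\end{proof}

\subsection{Proofs of Lemma \ref{lem:lasso} and Theorem \ref{thm:lasso}}

\begin{proof}[Proof of Lemma \ref{lem:lasso}]
We follow the primal-dual witness method of \citet{wainwright}. First restrict the fit to $X_S$, and let $\mathcal B$ be the unit ball about $\beta^*$. For $t\in[0,\tau]$, $\beta\in\mathcal B$ and $l\in S$, consider the functions
\[
1(Y\ge t)e^{X_S^T\beta},\qquad1(Y\ge t)X_le^{X_S^T\beta},\qquad\Delta\{X_l-\partial_{\beta_l}\log\mu(Y;\beta)\}.
\]
They are uniformly bounded and Lipschitz in $\beta$, and depend on $t$ only through a half-line. Their uniform covering numbers are therefore polynomial. For such a class, the largest deviation of an empirical mean from its expectation exceeds $u$ with probability at most $Me^{-cnu^2}$ \citep[Theorem 2.14.9]{vdv}. Since $\mu\ge c$, for $0<u\le c$ we have, with probability at least $1-Me^{-cnu^2}$,
\begin{equation}\label{eq:conc}
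\inf_{t\le\tau,\,\beta\in\mathcal B}\widehat\mu(t;\beta)\ge c,\qquad\sup_{\beta\in\mathcal B}\|\dot l_{n,S}(\beta)-\dot L(\beta)\|_\infty\le u .
\end{equation}
Take $u=\lambda_n$. By \eqref{eq:basic}, $\ddot L\succeq\kappa'I$ on $\mathcal B$ for a constant $\kappa'>0$. Let $s=3\sqrt k\lambda_n/\kappa'$, which is at most one if $\lambda_n\le c$. On the sphere of radius $s$ about $\beta^*$, every subgradient $g$ of the restricted objective satisfies
\[
g^T(\beta-\beta^*)\ge\kappa's^2-2\sqrt k\lambda_ns>0.
\]
So restricted minimizers exist, and all lie within $s$ of $\beta^*$. Let $\tilde\beta$ be the one of smallest Euclidean norm, padded with zeros.

For every coordinate $l$,
\begin{equation}\label{eq:resid}
\dot l_{n,l}(\tilde\beta)=-\frac1n\sum_iX^{(i)}_l\widehat m_i,\qquad
\widehat m_i=\Delta_i-e^{\tilde\beta^TX^{(i)}}\sum_{i'}\frac{\Delta_{i'}1(Y_{i'}\le Y_i)}{n\widehat\mu(Y_{i'};\tilde\beta)} .
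\end{equation}
The $\widehat m_i$ sum to zero, are bounded by $M$ on the event \eqref{eq:conc}, and depend only on the data $(Y_i,\Delta_i,X_S^{(i)})_{i\le n}$. Given these data, for $l\notin S$ the variables $X_l^{(i)}-\alpha_l-\Gamma_l^TX_S^{(i)}$ are independent, centered and bounded by $2K$, because $\cK_x$ depends only on $x_S$. Hoeffding's inequality shows that, outside a further event of probability $2pe^{-cn\lambda_n^2}$,
\[
|\dot l_{n,l}(\tilde\beta)|<|\Gamma_l^T\dot l_{n,S}(\tilde\beta)|+(1-\varrho)\lambda_n\le\lambda_n\qquad\text{for all }l\notin S .
\]
Thus $\tilde\beta$ solves the full problem. For any other solution $\widehat\beta$, convexity and $\tilde\beta^T\dot l_n(\tilde\beta)=-\lambda_n\|\tilde\beta\|_1$ give $\sum_l\{\dot l_{n,l}(\tilde\beta)\widehat\beta_l+\lambda_n|\widehat\beta_l|\}\le0$. Each term is nonnegative, and is positive if $l\notin S$ and $\widehat\beta_l\ne0$. So $\widehat\beta$ is a restricted minimizer. The total failure probability is at most $M/p$ when $\lambda_n\ge M\sqrt{\log p/n}$ with $M$ large.
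\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lasso}]
By Lemma~\ref{lem:lasso}, it suffices that $\min_{j\in S}|\beta_j^*|>M\lambda_n$. For (i), Theorem~\ref{thm:generic} applied to $X_S$ shows that this minimum is a fixed positive number for almost every $h$. For (ii), Theorem~\ref{thm:size} bounds it below by a constant times $d^2(d/D)^\gamma$. The constants of Lemma~\ref{lem:lasso} are then uniform in the hazard and in $w\in W$, by Lemma~\ref{lem:bound} and because $P_w\ge cP$. Finally, $d^2(d/D)^\gamma\le\xi^{-\gamma}$, so the upper restriction on $\lambda_n$ in Lemma~\ref{lem:lasso} holds after decreasing $c$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
Let $u_n=\sqrt{\log p/n}$ and $\pi_l=\E X_l$. Apart from $c_0$, all constants below are absolute. We have $\psi'(t)=e^t(1-2t)$ and $|\psi|\le0.3$ on $[0,1]$. By \eqref{eq:U},
\[
U(\pi)=-\epsilon\int_0^1\frac{1-2t}{1+\pi\epsilon\psi(t)}\,dt=\pi\epsilon^2\int_0^1\frac{(1-2t)\psi(t)}{1+\pi\epsilon\psi(t)}\,dt,
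\]
so $|U(\pi)|\le\epsilon^2$ for all $\pi$. The argument for \eqref{eq:conc} gives $|\dot l_{n,1}(0)|\le\epsilon^2+O_P(n^{-1/2})$. Hence $|\dot l_{n,1}(0)|\le2c_0^2u_n$ with probability tending to one.

With probability tending to one, there are also at least $cn$ failures, and each value of $X_1$ is taken by at least $cn$ subjects censored at time $1$. On this event the second derivative of $b\mapsto l_n(be_1)$ is at least $c$ for $|b|\le1$, where $e_1$ is the first coordinate vector.

Suppose that $be_1$, with $b\ne0$, is a Lasso solution for some $\lambda_n>0$. Then $\dot l_{n,1}(be_1)=-\lambda_n\operatorname{sign}b$, and convexity gives
\[
\lambda_n+c\min(|b|,1)\le|\dot l_{n,1}(0)|\le2c_0^2u_n .
\]
All entries of $\ddot l_n$ are bounded by one, and $\|\dot l_n(be_1)\|_\infty\le\lambda_n$. For large $n$ it follows that
\begin{equation}\label{eq:necessary}
\max_{l\ge2}|\dot l_{n,l}(0)|\le\lambda_n+|b|\le Mc_0^2u_n .
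\end{equation}

On the other hand, \eqref{eq:resid} at zero gives $\dot l_{n,l}(0)=-n^{-1}\sum_i(X_l^{(i)}-\pi_l)\widehat m_i$. Given the outcomes and the first covariate, these sums are independent over $l\ge2$. On the event above, $|\widehat m_i|\le M$ for all $i$, and $\widehat m_i\le-c$ for each censored subject. Hence $\sum_i\widehat m_i^2\ge cn$.

We use Kolmogorov's lower exponential bound \citep[Theorem 5.2.2]{stout}. It states that a sum of independent centered variables, each bounded by $M$ and with total variance $s^2$, exceeds $vs$ with probability at least $e^{-v^2}$, provided that $v$ is large enough and $vM/s$ is small enough. Take $v^2=(\log p)/2$, which is allowed because $p\to\infty$ and $\log p=o(n)$. Each $|\dot l_{n,l}(0)|$, $l\ge2$, then exceeds $cu_n$ with conditional probability at least $p^{-1/2}$. Their maximum exceeds $cu_n$ with conditional probability at least $1-(1-p^{-1/2})^{p-1}\to1$. This contradicts \eqref{eq:necessary} if $c_0$ is small enough.
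\end{proof}

\begin{thebibliography}{99}

\bibitem[Bradic et~al.(2011)]{bradic}
Bradic, J., Fan, J. and Jiang, J. (2011). Regularization for Cox's proportional hazards model with NP-dimensionality. {\em Ann. Statist.} 39, 3092--3120.

\bibitem[Brudnyi and Ganzburg(1973)]{brudnyi}
Brudnyi, Yu. A. and Ganzburg, M. I. (1973). On an extremal problem for polynomials in $n$ variables. {\em Math. USSR Izv.} 7, 345--356.

\bibitem[B\"uhlmann et~al.(2010)]{buhlmann10}
B\"uhlmann, P., Kalisch, M. and Maathuis, M. H. (2010). Variable selection in high-dimensional linear models: partially faithful distributions and the PC-simple algorithm. {\em Biometrika} 97, 261--278.

\bibitem[B\"uhlmann and van de Geer(2015)]{buhlmann15}
B\"uhlmann, P. and van de Geer, S. (2015). High-dimensional inference in misspecified linear models. {\em Electron. J. Stat.} 9, 1449--1473.

\bibitem[Chandrasekaran and Klivans(2025)]{chandra}
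Chandrasekaran, G. and Klivans, A. (2025). Learning juntas under Markov random fields. Preprint.

\bibitem[Cornacchia et~al.(2025)]{cornacchia}
Cornacchia, E., Mikulincer, D. and Mossel, E. (2025). Low-dimensional functions are efficiently learnable under randomly biased distributions. arXiv:2502.06443.

\bibitem[Cox(1972)]{cox}
Cox, D. R. (1972). Regression models and life-tables. {\em J. R. Stat. Soc. B} 34, 187--220.

\bibitem[Gill(1980)]{gill}
Gill, R. D. (1980). {\em Censoring and Stochastic Integrals}. Mathematisch Centrum, Amsterdam.

\bibitem[Gorfine et~al.(2019)]{gorfine}
Gorfine, M., Schlesinger, M. and Hsu, L. (2019). $K$-sample omnibus non-proportional hazards tests based on right-censored data. arXiv:1901.05739.

\bibitem[Kalai and Teng(2008)]{kalai}
Kalai, A. T. and Teng, S.-H. (2008). Decision trees are PAC-learnable from most product distributions: a smoothed analysis. arXiv:0812.0933.

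\bibitem[Kong et~al.(2018)]{kong}
Kong, S., Yu, Z., Zhang, X. and Cheng, G. (2018). High dimensional robust inference for Cox regression models. arXiv:1811.00535.

\bibitem[Li and Duan(1989)]{li}
Li, K.-C. and Duan, N. (1989). Regression analysis under link violation. {\em Ann. Statist.} 17, 1009--1052.

\bibitem[Lin and Wei(1989)]{lin}
Lin, D. Y. and Wei, L. J. (1989). The robust inference for the Cox proportional hazards model. {\em J. Amer. Statist. Assoc.} 84, 1074--1078.

\bibitem[Lu et~al.(2012)]{lu}
Lu, W., Goldberg, Y. and Fine, J. P. (2012). On the robustness of the adaptive lasso to model misspecification. {\em Biometrika} 99, 717--731.

\bibitem[Meek(1995)]{meek}
Meek, C. (1995). Strong completeness and faithfulness in Bayesian networks. In {\em Proc. 11th Conference on Uncertainty in Artificial Intelligence}, 411--418.

\bibitem[Mossel et~al.(2004)]{mossel}
Mossel, E., O'Donnell, R. and Servedio, R. A. (2004). Learning functions of $k$ relevant variables. {\em J. Comput. System Sci.} 69, 421--434.

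\bibitem[Neykov et~al.(2016)]{neykov}
Neykov, M., Liu, J. S. and Cai, T. (2016). $L_1$-regularized least squares for support recovery of high dimensional single index models with Gaussian designs. {\em J. Mach. Learn. Res.} 17.

\bibitem[Stout(1974)]{stout}
Stout, W. F. (1974). {\em Almost Sure Convergence}. Academic Press, New York.

\bibitem[Struthers and Kalbfleisch(1986)]{struthers}
Struthers, C. A. and Kalbfleisch, J. D. (1986). Misspecified proportional hazard models. {\em Biometrika} 73, 363--369.

\bibitem[van der Vaart and Wellner(1996)]{vdv}
van der Vaart, A. W. and Wellner, J. A. (1996). {\em Weak Convergence and Empirical Processes}. Springer, New York.

\bibitem[Wainwright(2009)]{wainwright}
Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). {\em IEEE Trans. Inform. Theory} 55, 2183--2202.

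\bibitem[Zhao and Yu(2006)]{zhao}
Zhao, P. and Yu, B. (2006). On model selection consistency of Lasso. {\em J. Mach. Learn. Res.} 7, 2541--2563.

\end{thebibliography}
\end{document}
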